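\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\epsilon}

\title{Solving Linear Systems at the Rate \\ of the Best Two-Sided Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The speed at which a first-order method fits a linear model depends
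  on the weights of the examples and on the units of the features. We
  show that one can match the best choice of both without knowing
  either. We solve any consistent system $Ax = b$ of full column rank
  with $\widetilde O(\kappa)$ products by $A$ and $A^\top$, where
  $\kappa$ is the least condition number obtainable by rescaling rows
  and columns simultaneously. The range of the column scaling enters
  only through logarithms, and the dependence on $\kappa$ is optimal up
  to logarithmic factors. Earlier near-linear time methods optimize the
  scaling of one side only. We first give an adaptive primal-dual
  algorithm that makes the residual small under all scalings at once,
  provided that it has a bound on each coordinate of the solution. We
  then obtain such bounds by randomly mixing the system with others
  whose solutions are known. Finally, we extend the guarantee to noisy
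  semi-random regression, and we compute near-optimal two-sided scalings
  of square matrices with $\widetilde O(\kappa)$ products, which answers
  the square case of a question of Jambulapati et al.\ (2023).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large linear models are usually fitted by iterative methods that access
the data through matrix-vector products. An iteration costs one pass
over the data, and the number of iterations is governed by the
condition number of the data matrix. That number depends on two choices
that are largely arbitrary: the weight given to each example and the
unit in which each feature is measured. A poor choice of either one can
make an easy problem look very hard.

In the scenario that we study, the learner receives a matrix
$A \in \bR^{n \times d}$ of rank $d$ and a vector $b = Ax^*$, and must
recover $x^*$. For diagonal matrices $L$ and $R$, it could equally solve
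$(LAR)z = Lb$ and return $Rz$. Let $\cond(\cdot)$ be the ratio of the
largest to the smallest singular value. For $\rho \geq 1$, define
\begin{equation}
\label{eq:kappa}
\kappa_\rho(A) = \min \big\{ \cond(LAR) \colon L \succeq 0,\ R \succ 0
\text{ diagonal},\ \cond(R) \leq \rho \big\}.
\end{equation}
The row weights are unrestricted and may be zero. The parameter $\rho$
will appear only inside logarithms. Without it, every invertible
triangular matrix would count as perfectly conditioned. The study of
optimal scalings goes back to \citet{ForsytheStraus1955},
\citet{Bauer1963} and \citet{vanderSluis1969}. If an optimal pair
$(L, R)$ were given, the conjugate gradient method on the normal
equations would need $\widetilde O(\kappa_\rho(A))$ products by $A$ and
$A^\top$, where $\widetilde O$ hides polylogarithmic factors. We ask
whether this rate can be achieved when the pair is not given.

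One line of work treats the two sides separately. Let
$\kappa_{\mathrm{row}}$ and $\kappa_{\mathrm{col}}$ be the best condition
numbers under row scalings alone and column scalings alone.
\citet{Jambulapati2023} approximate these one-sided optima within a
constant factor, in time
\[
\widetilde O\big(\nnz(A)\, \kappa_{\mathrm{row}}^3\big)
\qquad \text{and} \qquad
\widetilde O\big(\nnz(A)\, \kappa_{\mathrm{col}}^3\big),
\]
where $\nnz(A)$ is the number of nonzero entries.\footnote{They state
their bounds for Gram matrices, whose condition numbers are the squares
of ours.} They also show that normalizing the columns gives a solver
with $\widetilde O(\kappa_{\mathrm{col}}^2)$ iterations. Per-coordinate
step sizes \citep{DuchiHazanSinger2011} are another form of column
scaling, and the backtracking method of \citet{Kunstner2023} competes
with the best such step sizes up to a factor $\sqrt{2d}$. However, both
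one-sided optima can be far from \eqref{eq:kappa}. For $0 < t < 1$, the
matrix
\[
A = \begin{pmatrix} 1 & 0 \\ 0 & t \end{pmatrix}
\begin{pmatrix} 1 & 1 \\ 1 & -1 \end{pmatrix}
\begin{pmatrix} 1 & 0 \\ 0 & t \end{pmatrix}
\]
has $\kappa_{\mathrm{row}} = \kappa_{\mathrm{col}} = 1/t$, whereas
$\kappa_{1/t}(A) = 1$.

A second line of work scales both sides. Rules based on row and column
norms, such as that of \citet{PockChambolle2011}, are cheap, but they
come with no guarantee relative to \eqref{eq:kappa}. \citet{Qu2022}
compute optimal two-sided scalings by semidefinite programming, which
costs more than solving the system directly. \citet[footnote
3]{Jambulapati2023} leave the extension of their near-linear time
framework to simultaneous scaling as an open problem. To our knowledge,
no solver with running time
$\widetilde O(\nnz(A) \poly(\kappa_\rho(A)))$ was known, for any
polynomial. A one-sided method can measure its progress on the side that
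is held fixed. In the two-sided problem, the right norm for the residual
and the right norm for the error are both unknown.

We show that $\widetilde O(\kappa_\rho(A))$ products suffice, which is
optimal up to logarithmic factors by the lower bound of
\citet{Derezinski2026}. Section~\ref{sec:aopd} introduces an
\emph{Adaptive and Optimistic Primal-Dual} algorithm (AO-PD). Given a
box that contains the solution, it reduces the residual at the rate
$\widetilde O(1/T)$ under every scaling simultaneously.
Section~\ref{sec:ensemble} removes the need for the box and proves our
main result, Theorem~\ref{th:main}. That algorithm never finds a good
scaling. For square matrices, Section~\ref{sec:square} uses it to compute
a near-optimal one. For $n > d$ we obtain the optimal solving time, but
we leave open the computation of the scaling itself.
Section~\ref{sec:noise} treats regression with noisy labels.

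\section{Adaptive and Optimistic Primal-Dual algorithm}
\label{sec:aopd}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$
for the Frobenius norm, and $a_i$ for the $i$th row of $A$. Scalar
functions act on vectors coordinatewise, $\circ$ is the coordinatewise
product, and $\clip$ is the projection onto $[-1, 1]$. We identify a
nonnegative vector $D$ with its diagonal matrix and write
$\|x\|_D^2 = \sum_j D_j x_j^2$. A \emph{product} is a multiplication of
a vector by $A$ or $A^\top$. Arithmetic is exact, and
$\e, \delta \in (0, 1)$. Each of our algorithms performs $O(n + d)$
further operations per product counted in its bound.

\subsection{AO-PD algorithm}
\label{sec:aopd_algo}

In this section we assume that $b = Au$ for an unknown
$u \in [-1, 1]^d$. The algorithm plays a game with payoff
$y \cdot (b - Ax)$. The primal player takes projected gradient steps with
per-coordinate step sizes $\eta / D_j$. The dual player accumulates the
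residuals in a vector $\theta$ and plays the gradient of
\[
\Psi(\theta, w) = \sum_{i=1}^n \psi(\theta_i, w_i),
\qquad \psi(\theta, w) = e^{\theta^2 / w} - 1 .
\]
The vectors $w \in \bR^n$ and $D \in \bR^d$ measure how strongly the two
players are regularized. They change only through the following
operation, defined for $v \in [-1, 1]^d$:
\[
\textsc{Regularize}(v) \colon \qquad
w \leftarrow w + (Av)^2, \qquad D \leftarrow D \circ (1 + v^2).
\]
Since $w$ and $D$ grow together, a bound on $D$ will imply a bound on $w$
under every scaling. The stability of the game is measured by the norm of
\begin{equation}
\label{eq:B}
B = P^{1/2} A D^{-1/2}, \qquad \text{where } P_i = \psi(\theta_i, w_i) / w_i .
\end{equation}
Algorithm~\ref{alg:aopd} gives the pseudocode. Its subroutine,
Algorithm~\ref{alg:probe}, looks for a direction in which $B$ is large and
regularizes along it. With $C$ a sufficiently large universal constant,
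the parameters are
\[
\ell = \lceil \log(3nd) \rceil \geq 2, \qquad \eta = \frac{1}{160 \ell},
\qquad q = \ell + 4, \qquad N = \lceil C \log(3ndT / \delta) \rceil .
\]

\begin{algorithm}[t]
\caption{AO-PD}
\label{alg:aopd}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $A$, vector $b$, horizon $T$, confidence $\delta$.
\State Set $\omega = \frac{2}{N} \sum_{l=1}^N (A \xi_l)^2$ for independent $\xi_l \sim \cN(0, I)$. Ignore rows with $\omega_i = 0$.
\State \textbf{Initialize:} $x_0 = 0$, $g_0 = b$, $\theta_0 = 0$, $w = \omega + b^2$, $D = (n, \ldots, n)$.
\For{$t = 1, \ldots, T$}
  \State Predict $\tilde\theta_t = \theta_{t-1} + \eta g_{t-1}$ and set $y_t = \nabla_\theta \Psi(\tilde\theta_t, w)$.
  \State Update $x_t = \clip(x_{t-1} + \eta D^{-1} A^\top y_t)$.
  \State Compute $g_t = b - A x_t$ and $\theta_t = \theta_{t-1} + \eta g_t$.
  \State Call $\textsc{Regularize}((x_t - x_{t-1}) / 4)$. \label{line:reg}
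  \State Call \textsc{Probe} $N$ times, with $\theta = \theta_t$.
\EndFor
\State \textbf{Return} $\bar x = \frac{1}{T} \sum_{t=1}^T x_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Probe}}
\label{alg:probe}
\begin{algorithmic}[1]
\State Let $P$ and $B$ be given by \eqref{eq:B} for the current $\theta$, $w$ and $D$.
\State Draw $\xi \sim \cN(0, I)$. Set $z = (B^\top B)^q \xi$ and $h = D^{-1/2} z$. Stop if $z = 0$.
\State Choose $\lambda > 0$ with
  $\sum_{j \colon |h_j| > \lambda} z_j^2 \leq \|z\|^2 / 64 \leq \sum_{j \colon |h_j| \geq \lambda} z_j^2$.
\State Set $v = \clip(h / \lambda)$ and $f = Av$. Stop if $\|f\|_P^2 < 12 \|v\|_D^2$. \label{line:test}
\State Choose $\mu$ such that the sets $\{i \colon |f_i| \leq \mu \sqrt{w_i}\}$ and
  $\{i \colon |f_i| \geq \mu \sqrt{w_i}\}$ each carry at least half of the sum $\sum_i P_i f_i^2$.
\State Call $\textsc{Regularize}(v / \max\{1, \mu\})$.
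\end{algorithmic}
\end{algorithm}

The numbers $\lambda$ and $\mu$ are weighted quantiles and can be found in
linear time. Almost surely, the ignored rows are exactly the zero rows.
The algorithm is well defined for every input, and it has the following
guarantee when the cube contains a solution.

\begin{theorem}[AO-PD]
\label{th:aopd}
Let $A \in \bR^{n \times d}$ be any matrix, and let $b = Au$ with
$u \in [-1, 1]^d$. Algorithm~\ref{alg:aopd} uses $O(T \ell N)$ products
and returns $\bar x \in [-1, 1]^d$. With probability at least
$1 - \delta$, there is a matrix $Y \succeq 0$ with $Y_{jj} \leq 1$ for all
$j$ such that
\[
|(A \bar x - b)_i| \leq \frac{320 \ell^2}{T} \sqrt{a_i^\top Y a_i}
\qquad \text{for all } i.
\]
\end{theorem}

The analysis tracks the energy
\[
\cE = \Psi(\theta, w) + \tfrac12 \|x - u\|_D^2 + \sum_{j=1}^d D_j .
\]
Since $|x_j - u_j| \leq 2$, a call to $\textsc{Regularize}(v)$ increases the
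sum of the last two terms by at most $3 \|v\|_D^2$. We use three lemmas,
which are proved in Appendix~\ref{app:aopd}. The first two concern a
single dual coordinate. Lemma~\ref{lem:landau} is a discrete form of
Landau's inequality: a bounded sequence with small second differences has
small first differences.

\begin{lemma}
\label{lem:landau}
Let $g_0, \ldots, g_t \in \bR$ and $\theta_s = \eta \sum_{l=1}^s g_l$.
Suppose that $w \geq g_0^2 + \frac{1}{16} \sum_{s=1}^t (g_s - g_{s-1})^2$
and that $\theta_s^2 \leq \ell w$ for all $s \leq t$. Then
$\eta |g_t| \leq \frac14 \sqrt{w / \ell}$.
\end{lemma}

\begin{lemma}
\label{lem:scalar}
Let $w > 0$, $\theta^2 \leq \ell w$ and
$|\tilde\theta - \theta| \leq \frac14 \sqrt{w / \ell}$. For any
$\Delta \in \bR$, set $\theta^+ = \tilde\theta + \eta \Delta$,
$w^+ = w + \Delta^2 / 16$ and $Q = e^{\theta^2 / w} / w$. Then
$\psi(\theta^+, w^+) / w^+ \leq 2Q$ and
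\[
\psi(\theta^+, w^+) - \psi(\theta, w)
\leq \partial_\theta \psi(\tilde\theta, w) \, (\theta^+ - \theta)
+ \frac{Q \Delta^2}{1600} .
\]
\end{lemma}

\begin{lemma}
\label{lem:probe}
A call to \textsc{Probe} increases neither $\cE$ nor $\|B\|$. From any
state with $\|B\|^2 \leq 202$, $N$ calls lead to $\|B\| \leq 10$ with
probability at least $1 - \delta / (2T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:aopd}]
A probe uses $O(\ell)$ products, which gives the count. By the tail bounds
of the $\chi^2$ distribution, with probability at least $1 - \delta/2$ we
have $\|a_i\|^2 \leq \omega_i \leq 4 \|a_i\|^2$ for all $i$. Assume that
this holds. We show by induction that, outside one event of probability
$\delta / (2T)$ per round, every round ends with
\begin{equation}
\label{eq:invariant}
\cE \leq \tfrac32 nd \qquad \text{and} \qquad \|B\| \leq 10 .
\end{equation}
Initially $\Psi = 0$ and $B = 0$, so \eqref{eq:invariant} holds. All terms
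of $\cE$ are nonnegative, so \eqref{eq:invariant} implies
\begin{equation}
\label{eq:theta}
\theta_i^2 \leq w_i \log(1 + \tfrac32 nd) \leq \ell w_i
\qquad \text{for all } i.
\end{equation}

Let $w$, $D$ and $P$ be the values at the start of round $t$, and let
$Q_i = P_i + 1 / w_i = e^{\theta_{t-1,i}^2 / w_i} / w_i$. Since
$w_i \geq \|a_i\|^2$ and $D_j \geq n$, every $h \in \bR^d$ satisfies
\begin{equation}
\label{eq:Q}
\|Ah\|_Q^2 \leq 100 \|h\|_D^2 + n \|h\|^2 \leq 101 \|h\|_D^2 .
\end{equation}
In each round $s$, line~\ref{line:reg} adds $(g_s - g_{s-1})^2 / 16$ to $w$,
and $w$ never decreases. By \eqref{eq:theta} for the earlier rounds,
Lemma~\ref{lem:landau} applies to each coordinate at time $t - 1$. It gives
$|\tilde\theta_{t,i} - \theta_{t-1,i}| \leq \frac14 \sqrt{w_i / \ell}$.

Now let $h = x_t - x_{t-1}$. Then $\theta_t = \tilde\theta_t - \eta Ah$, and
line~\ref{line:reg} replaces $w$ by $w^+ = w + (Ah)^2 / 16$. We apply
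Lemma~\ref{lem:scalar} with $\Delta = -(Ah)_i$ and sum over $i$. Since
$\theta_t - \theta_{t-1} = \eta A (u - x_t)$, \eqref{eq:Q} yields
\[
\Psi(\theta_t, w^+) - \Psi(\theta_{t-1}, w)
\leq \eta A^\top y_t \cdot (u - x_t) + \tfrac{101}{1600} \|h\|_D^2 .
\]
The point $x_t$ minimizes
$-\eta A^\top y_t \cdot x + \frac12 \|x - x_{t-1}\|_D^2$ over the cube. Its
optimality condition gives
\[
\eta A^\top y_t \cdot (u - x_t)
\leq \tfrac12 \|x_{t-1} - u\|_D^2 - \tfrac12 \|x_t - u\|_D^2
- \tfrac12 \|h\|_D^2 .
\]
The change of $D$ in line~\ref{line:reg} costs at most
$\frac{3}{16} \|h\|_D^2$. As $\frac{101}{1600} + \frac{3}{16} < \frac12$,
the energy after line~\ref{line:reg} is at most the energy at the start of
the round. At that point, the new $P$ is at most $2Q$ by
Lemma~\ref{lem:scalar}, and $D$ has not decreased. Hence \eqref{eq:Q} gives
$\|B\|^2 \leq 202$, and Lemma~\ref{lem:probe} completes the induction.

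Let $V$ be the list of all arguments passed to \textsc{Regularize}. At the
end, $n \prod_{v \in V} (1 + v_j^2) = D_j \leq \frac32 nd$. Since
$1 + s \geq 2^s$ on $[0, 1]$, it follows that
$\sum_{v \in V} v_j^2 \leq \log_2(\frac32 d) \leq \frac32 \ell$. Thus, as
$\ell \geq 2$, the matrix
\[
Y = \frac{1}{4\ell} \Big( 4I + u u^\top + \sum_{v \in V} v v^\top \Big)
\]
has diagonal entries at most one. The final weights satisfy
$w_i \leq 4 \ell \, a_i^\top Y a_i$. By \eqref{eq:theta},
$|\theta_{T,i}| \leq 2 \ell \sqrt{a_i^\top Y a_i}$, and it remains to note
that $\theta_T = \eta T (b - A \bar x)$.
\end{proof}

The dual update is an adaptive and optimistic Follow-the-Regularized-Leader
step in the sense of \citet{MohriYang2015}. The last gradient predicts the
next one \citep{Chiang2012,RakhlinSridharan2013}, and each coordinate is
regularized by its accumulated squared prediction errors. This choice of
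regularization is what makes Lemma~\ref{lem:landau} applicable. The order
of the primal and dual steps is that of the predictor-corrector method of
\citet{ChenTeboulle1994}, and potentials of the form $e^{\theta^2/w}$ come
from parameter-free online learning
\citep{ChaudhuriFreundHsu2009,McMahanOrabona2014}. \textsc{Probe} is a
two-sided variant of the spectral filters of robust statistics
\citep{DongHopkinsLi2019}, and we analyze it with a trace potential, as in
\citep{Diakonikolas2022}. The new element is the coupled growth of $w$ and
$D$, which is paid for by the decrease of the energy.

\subsection{Applications}
\label{sec:applications}

\subsubsection{All scalings simultaneously}

The form of Theorem~\ref{th:aopd} that we need later is the following.

\begin{corollary}[AO-PD-Box]
\label{cor:box}
Let $b = Ae$ with $|e_j| \leq r_j$ for all $j$, where $r$ is known. Run AO-PD on
$(A \diag(r), b)$ and set $z = r \circ \bar x$. Then, with probability at
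least $1 - \delta$,
\[
\|LA(z - e)\| \leq \frac{320 \ell^2}{T} \|Sr\|
\]
for all diagonal $L$ and $S$ such that $\|LAx\| \leq \|Sx\|$ for every $x$.
\end{corollary}

\begin{proof}
Let $A' = A \diag(r)$, so that $b = A'u$ for some $u$ in the cube. Since
$A'^\top L^2 A' \preceq \diag(Sr)^2$, the matrix $Y$ of
Theorem~\ref{th:aopd} satisfies
$\tr(L A' Y A'^\top L) \leq \tr(\diag(Sr)^2 Y) \leq \|Sr\|^2$.
\end{proof}

\subsubsection{All absolute norms simultaneously}

A norm on $\bR^n$ is \emph{absolute} if it depends only on the absolute
values of the coordinates. Every weighted $\ell_p$ norm is absolute.

\begin{corollary}[AO-PD-Norms]
\label{cor:norms}
On the event of Theorem~\ref{th:aopd}, every absolute norm
$\|\cdot\|_\star$ satisfies
\[
\|A \bar x - b\|_\star \leq \frac{600 \, \ell^{5/2}}{T}
\max_{x \in [-1, 1]^d} \|Ax\|_\star .
\]
\end{corollary}

The proof is in Appendix~\ref{app:aopd}. For the $\ell_\infty$ norm, this
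recovers on consistent systems, up to logarithmic factors, the rate that
\citet{Sherman2017} obtained by area convexity. Here a single run achieves
that rate in all absolute norms.

\section{Ensemble Adaptive and Optimistic Primal-Dual algorithm}
\label{sec:ensemble}

\subsection{EAO-PD algorithm}
\label{sec:ensemble_algo}

We return to the general problem. If $\kappa_\rho(A) \leq \kappa$, take an
optimal pair in \eqref{eq:kappa} and set $S = \|LAR\| R^{-1}$. Then
\begin{equation}
\label{eq:promise}
\|LAx\| \leq \|Sx\| \leq \kappa \|LAx\| \quad \text{for all } x,
\qquad \cond(S) \leq \rho .
\end{equation}
Suppose that we knew the magnitudes of the coordinates of the current error
$e$, up to constant factors. By Corollary~\ref{cor:box} and
\eqref{eq:promise}, we could then halve $\|Se\|$ with
$\widetilde O(\kappa)$ products. To continue, we would need the magnitudes
of the new error, and these are not observed.

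A natural remedy is to run the solver on random systems with known
solutions and to look at its errors there, as in statistical condition
estimation \citep{KenneyLaub1994}. A random starting point makes the true
system look like the others, as in random self-reduction
\citep{BlumLubyRubinfeld1993}. This is not sufficient, because AO-PD is
nonlinear: its error could be concentrated on different coordinates in
different runs. We therefore mix all the systems by a random rotation before
solving them, and undo the rotation afterwards. Every error is then spread
over all the systems, including those in which we can see it. The systems
used for a measurement are discarded, which preserves the symmetry among
the remaining ones. Algorithm~\ref{alg:ensemble} gives the pseudocode of
this Ensemble AO-PD algorithm (EAO-PD), with parameters
\[
K = \Big\lceil 8 \log \frac{32 d \rho}{\e \delta} \Big\rceil, \qquad
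M_k = 1 + (K - k) K, \qquad M = M_0, \qquad
T = \big\lceil 2560 \, \kappa \ell^2 \sqrt{M} \big\rceil .
\]

\begin{algorithm}[t]
\caption{EAO-PD}
\label{alg:ensemble}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $b$, parameters $\kappa, \rho, \e, \delta$, and a bound $\beta \geq \|x^*\|$.
\State \textbf{Initialize:} $H = [b, 0, \ldots, 0] \in \bR^{n \times M}$, and $X \in \bR^{d \times M}$ with independent $\cN(0, 4\beta^2/\delta^2)$ entries.
\For{$k = 0, \ldots, K - 1$}
  \State For each $j$, set $r_j = 2 \sqrt{M_k / K}$ times the norm of the last $K$ entries of row $j$ of $X$.
  \State Delete the last $K$ columns of $X$ and of $H$.
  \State Draw a uniformly random orthogonal matrix $U$ of order $M_{k+1}$.
  \State For each column $c$ of $(AX - H)U$, run AO-PD on $(A \diag(r), c, T, \frac{\delta}{4KM})$,
  \Statex \hspace{\algorithmicindent}and let $r \circ \bar x$ be the corresponding column of $Z$.
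  \State Update $X \leftarrow X - Z U^\top$.
\EndFor
\State \textbf{Return} the only remaining column $\hat x$ of $X$.
\end{algorithmic}
\end{algorithm}

From now on, let $\Lambda = \log(3nd\kappa\rho / (\e\delta))$.

\begin{theorem}[EAO-PD]
\label{th:main}
Let $b = Ax^*$, where $\kappa_\rho(A) \leq \kappa$ and $\|x^*\| \leq \beta$.
Algorithm~\ref{alg:ensemble} uses $O(\kappa \Lambda^8)$ products, and with
probability at least $1 - \delta$ its output satisfies
\[
\|\hat x - x^*\| \leq \e \beta .
\]
\end{theorem}

\begin{proof}
There are at most $KM = O(\Lambda^3)$ calls to AO-PD. Each has
$T = O(\kappa \Lambda^3)$ rounds of $O(\Lambda^2)$ products. This gives the
count.

Let $E_k = X - [x^*, 0, \ldots, 0] \in \bR^{d \times M_k}$ be the error at
the start of round $k$, so that $E_K = \hat x - x^*$. Let $E_k'$ consist of
the first $M_{k+1}$ columns of $E_k$. The last $K$ columns of $X$ coincide
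with those of $E_k$, and they determine $r$. The right-hand sides given to
AO-PD are the columns of $A E_k' U$, and
\begin{equation}
\label{eq:chain}
E_{k+1} = (E_k' U - Z) U^\top .
\end{equation}
Thus $(E_k)$ is a Markov chain whose transitions do not depend on $x^*$.
The law of $E_0$ is a Gaussian whose mean has norm at most $\beta$. By
Pinsker's inequality, it is within total variation distance $\delta / 4$ of
the centered Gaussian with the same covariance. It therefore suffices to
show that the chain started from the centered Gaussian has
$\|E_K\| \leq \e\beta$ with probability at least $1 - 3\delta/4$. We consider
that chain from now on.

We first prove by induction that $E_k V$ has the same law as $E_k$ for every
fixed orthogonal $V$. This is true for $k = 0$. Assume it for $k$, and apply
it to block matrices $\diag(V, I_K)$, which leave the last $K$ columns
unchanged. Then $(E_k' V, r)$ has the same law as $(E_k', r)$ for every
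orthogonal $V$ of order $M_{k+1}$. Since $U$ is drawn independently, the
conditional law of $(E_k' U, r)$ given $U$ does not depend on $U$. The matrix
$Z$ is a function of this pair and of fresh randomness, so $E_k' U - Z$ is
independent of $U$. By \eqref{eq:chain} and the uniformity of $U$, the claim
follows for $k + 1$. This argument does not condition on the success of any
step.

In particular, given its norm, each row $E_{k,j}$ of $E_k$ is uniform on a
sphere. By \citep[Lemma 2.2]{DasguptaGupta2003}, the squared norm of $K$ fixed
coordinates of a uniform unit vector in $\bR^{m}$, $m > K$, is at most
$\alpha K / m$ (for $\alpha < 1$), or at least $\alpha K / m$ (for
$\alpha > 1$), with probability at most
$\exp(\frac{K}{2}(1 - \alpha + \log \alpha))$. Taking $\alpha = 1/4$ and
$\alpha = 4$ shows that
\begin{equation}
\label{eq:box}
\|E_{k,j}\| \leq r_j \leq 4 \|E_{k,j}\|
\end{equation}
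fails with probability at most $2 e^{-K/4}$. Since $K \leq 3 e^{K/8}$, the
probability that it fails for some $k$ and $j$ is at most
$6 d e^{-K/8} \leq \delta / 4$.

When \eqref{eq:box} holds in round $k$, every column $e$ of $E_k' U$ has
$|e_j| \leq r_j$ for all $j$, so Corollary~\ref{cor:box} applies. The
probability that it applies to some call and its conclusion fails is at most
$\delta / 4$. Otherwise, with $(L, S)$ as in \eqref{eq:promise} and $z$ the
column of $Z$ that corresponds to $e$,
\[
\|S(e - z)\| \leq \kappa \|LA(e - z)\|
\leq \frac{320 \kappa \ell^2}{T} \|Sr\|
\leq \frac{\|S E_k\|_F}{2 \sqrt{M}} .
\]
There are at most $M$ columns, so \eqref{eq:chain} gives
$\|S E_{k+1}\|_F \leq \frac12 \|S E_k\|_F$. Hence
$\|E_K\| \leq \rho 2^{-K} \|E_0\|_F$. By Markov's inequality,
$\|E_0\|_F \leq 4 \beta \sqrt{dM} \delta^{-3/2}$ with probability at least
$1 - \delta/4$. Finally, $\sqrt M \leq 2K$ and
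$K 2^{-K} \leq 3 e^{-K/4} \leq 3 (\e\delta / (32 d \rho))^2$, so that
\begin{equation}
\label{eq:final}
\rho \, 2^{-K} \|E_0\|_F \leq \e \beta .
\end{equation}
This completes the proof.
\end{proof}

For an explicit matrix without zero rows, the running time is
$\widetilde O(\nnz(A) \, \kappa)$. The bounds $\beta$ and $\rho$ may be very
loose, since overestimating them costs only logarithmic factors. If the goal
is a prescribed residual, $\kappa$ need not be known either: it can be
doubled until that residual is reached. We have not tried to optimize the
constants or the power of $\Lambda$.

The dependence on $\kappa$ cannot be improved beyond logarithmic factors.
\citet{Derezinski2026} prove that any randomized algorithm that accesses a
square matrix through products by $A$ and $A^\top$ needs
$\Omega(\kappa \log(1/\e))$ products, in the worst case over dimensions and
over matrices with $\cond(A) \leq \kappa$, to solve $Ax = b$ to accuracy $\e$.
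All of these matrices satisfy $\kappa_\rho(A) \leq \kappa$ already for
$\rho = 1$.

\subsection{Applications}
\label{sec:ensemble_applications}

\subsubsection{Near-optimal two-sided scaling of square matrices}
\label{sec:square}

For a square matrix, Theorem~\ref{th:main} gives access to both $A^{-1}$ and
$A^{-\top}$. Moreover, the logarithm of $\cond(LAR)$ is then convex in
$(\log L, \log R)$; see \citep{SezginerOverton1990} for convexity results of
this kind. A smoothed version of it can be minimized with few solves. Let
$\bar\kappa_\rho(A)$ be the minimum of $\cond(LAR)$ over positive diagonal
$L$ and $R$ that both have condition number at most $\rho$.

\begin{theorem}[Two-Sided Scaling]
\label{th:square}
Let $A \in \bR^{d \times d}$ satisfy $\bar\kappa_\rho(A) \leq \kappa$. There
is an algorithm that, given $\kappa$ and $\rho$, uses
$\kappa \cdot \poly(\Lambda / \e)$ products and, with probability at least
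$1 - \delta$, returns positive diagonal matrices $L$ and $R$ with
\[
\cond(LAR) \leq e^{\e} \, \bar\kappa_\rho(A) .
\]
\end{theorem}

The proof is in Appendix~\ref{app:square}. This gives the simultaneous
scaling asked for by \citet{Jambulapati2023} when the matrix is square. For
constant $\e$, finding the scaling costs no more, up to logarithmic factors,
than the worst-case cost of one solve with the optimal scaling in hand.

\subsubsection{Semi-random regression with unknown feature scales}
\label{sec:noise}

In the semi-random model of \citet{Jambulapati2023}, a well-conditioned set
$G$ of examples is hidden among arbitrary further examples that are labeled
by the same $x^*$. Suppose that $G$ is well conditioned only after an unknown
change of units, that is,
\[
\kappa^{-2} S^2 \preceq \frac{1}{|G|} \sum_{i \in G} a_i a_i^\top \preceq S^2
\]
for a positive diagonal $S$ with $\cond(S) \leq \rho$. Standardizing the
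features does not reveal $S$, because the added examples can dominate the
empirical variances. However, \eqref{eq:promise} holds with
$L_{ii} = |G|^{-1/2}$ on $G$ and $L_{ii} = 0$ elsewhere. Theorem~\ref{th:main}
therefore recovers $x^*$ in time $\widetilde O(\nnz(A) \, \kappa)$. The method
also tolerates Gaussian label noise of known variances.

\begin{theorem}[EAO-PD-Noise]
\label{th:noise}
Let $b = Ax^* + \nu$, where $\|x^*\| \leq \beta$,
$\nu \sim \cN(0, \diag(\sigma)^2)$, and $\sigma \in \bR_{\geq 0}^n$ is known.
A variant of Algorithm~\ref{alg:ensemble} uses $O(\kappa \Lambda^8)$ products
and, with probability at least $1 - 2\delta$, returns $\hat x$ such that
\[
\|LA(\hat x - x^*)\| \leq \e \beta \min_j S_{jj}
+ O\big(\sqrt{\Lambda}\big) \, \|L \sigma\|
\]
for all diagonal $L \succeq 0$ and $S \succ 0$ that satisfy
\eqref{eq:promise}.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. In the model above, the root mean
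square prediction error on $G$ is at most $O(\sqrt\Lambda)$ times the root
mean square noise level on $G$, plus a negligible term. The noise on the added
examples does not enter. This is a stability guarantee: it does not give the
statistical rate, which improves as $|G| / d$ grows.

\section{Conclusion}
\label{sec:conclusion}

A consistent linear system can be solved, up to logarithmic factors, as fast
as if its best row and column scalings were known. The proof has two parts.
Coupling the adaptive regularization of the primal and dual players gives a
residual bound that holds under every scaling. Mixing the system with others
whose solutions are known reveals the scale of each coordinate of the error.
For square matrices, the scalings themselves can be computed at the same cost.
It remains open whether this is possible for tall matrices, and whether the
solver extends to rank-deficient systems and to linear inequalities.

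\newpage
\appendix

\section*{Appendix}

\section{Proofs for Section~\ref{sec:aopd}}
\label{app:aopd}

\begin{proof}[Proof of Lemma~\ref{lem:landau}]
Let $k = 16 \ell$. By the Cauchy--Schwarz inequality,
$|g_t - g_s| \leq 4 \sqrt{kw}$ whenever $0 \leq t - s \leq k$. If $t < k$, this
gives $|g_t| \leq |g_0| + 4 \sqrt{kw} \leq 5 \sqrt{kw}$. If $t \geq k$, then
$\theta_t - \theta_{t-k} = \eta \sum_{s = t-k+1}^t g_s$, and so
$k \eta |g_t| \leq 2 \sqrt{\ell w} + 4 k \eta \sqrt{kw}$. In both cases,
\[
\eta |g_t| \leq \Big( \frac{2 \sqrt\ell}{k} + 5 \eta \sqrt{k} \Big) \sqrt{w}
= \Big( \frac{1}{8 \sqrt\ell} + \frac{1}{8 \sqrt\ell} \Big) \sqrt{w} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $a = \tilde\theta / \sqrt w$ and $c = \Delta / \sqrt w$. The assumptions give
$a^2 \leq \theta^2 / w + \frac12 + \frac{1}{16\ell} \leq \theta^2 / w + 0.6$.
Define
\[
s = \frac{(\theta^+)^2}{w^+} - a^2 = \frac{(a + \eta c)^2}{1 + c^2 / 16} - a^2 .
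\]
By the Cauchy--Schwarz inequality,
$(a + \eta c)^2 \leq (a^2 + 16 \eta^2)(1 + c^2 / 16)$, so
$s \leq 16 \eta^2 \leq 0.01$. Since $e^{0.61} \leq 2$, both $e^{a^2}$ and
$e^{a^2 + s}$ are at most $2 e^{\theta^2 / w}$. As $w^+ \geq w$, the first claim
follows.

We also have $s \leq \bar s$, where
$\bar s = \min\{2 a \eta c + \eta^2 c^2, 1\}$. This number satisfies
\[
-2 |a| \eta |c| \leq \bar s \leq 2 |a| \eta |c| + \min\{\eta^2 c^2, 1\}
\leq (2 |a| + 1) \eta |c| .
\]
We use $e^{\bar s} \leq 1 + \bar s + \bar s^2$, which holds for $\bar s \leq 1$,
together with $1 + (2|a| + 1)^2 \leq 8 a^2 + 3 \leq 14 \ell$. This gives
$e^s \leq 1 + 2 a \eta c + 14 \ell \eta^2 c^2$. Multiplying by $e^{a^2}$,
\[
\psi(\theta^+, w^+) - \psi(\tilde\theta, w)
\leq \partial_\theta \psi(\tilde\theta, w) \, (\theta^+ - \tilde\theta)
+ 28 \ell \eta^2 Q \Delta^2 .
\]
Here $28 \ell \eta^2 \leq 1 / 1600$. By the convexity of $\psi(\cdot, w)$,
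$\psi(\tilde\theta, w) - \psi(\theta, w) \leq
\partial_\theta \psi(\tilde\theta, w) (\tilde\theta - \theta)$. Adding the two
inequalities proves the second claim.
\end{proof}

The proof of Lemma~\ref{lem:probe} uses the potential
$\Phi(B) = \tr (B^\top B)^{2q}$. Let an index $l$ range over the $d$ columns and
the $n$ rows of $B$. Let $m_l$ be the corresponding diagonal entry of
$(B^\top B)^{2q}$ for a column, and of $(B B^\top)^{2q}$ for a row. Then
$\sum_l m_l = 2 \Phi(B)$.

\begin{lemma}
\label{lem:trace}
Let $B'$ be obtained from $B$ by multiplying each row and each column by a factor
in $[0, 1]$. Let $J$ be a set of rows, or a set of columns, whose factors are at
most $1 / \sqrt2$. Then $\Phi(B') \leq \Phi(B) - \frac12 \sum_{l \in J} m_l$.
\end{lemma}

\begin{proof}
By transposition, we may assume that $J$ is a set of rows. Multiplying by a
contraction does not increase any singular value, so we may also assume that the
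column factors equal one. Let $\sqrt{\alpha_i}$ be the row factors. Then
$W' = B^\top \diag(\alpha) B \preceq W = B^\top B$. If $e$ is a unit eigenvector of
$W'$ with eigenvalue $\gamma$, Jensen's inequality gives
$e^\top W^{2q-1} e \geq (e^\top W e)^{2q-1} \geq \gamma^{2q-1}$. Summing over an
orthonormal eigenbasis of $W'$,
\[
\Phi(B') = \tr (W')^{2q} \leq \tr (W' W^{2q-1})
= \sum_{i=1}^n \alpha_i \big[ (B B^\top)^{2q} \big]_{ii} ,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
A probe can only increase $w$ and $D$. Since $P_i$ is nonincreasing in $w_i$, it
multiplies the rows and columns of $B$ by factors in $[0, 1]$. Thus it increases
neither $\|B\|$ nor $\Phi(B)$.

\emph{Energy.} Suppose that the probe reaches its last line, and let
$\tau = 1 / \max\{1, \mu\}$. For $\alpha \in [0, 1]$ and $s \geq 0$, convexity
gives $e^{\alpha s} - 1 \leq \alpha (e^s - 1)$. Hence the $i$th term of $\Psi$
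decreases by at least
\[
\psi(\theta_i, w_i) \, \frac{\tau^2 f_i^2}{w_i + \tau^2 f_i^2} .
\]
If $|f_i| \leq \mu \sqrt{w_i}$, then $\tau^2 f_i^2 \leq w_i$, and this quantity is
at least $\frac12 \tau^2 P_i f_i^2$. By the choice of $\mu$ and the test in
line~\ref{line:test}, $\Psi$ decreases by at least
$\frac14 \tau^2 \|f\|_P^2 \geq 3 \|\tau v\|_D^2$. This covers the increase of the
other terms of $\cE$.

\emph{A good event.} Suppose that $\|B\| > 10$, and write $\Phi = \Phi(B)$. The
vector $\zeta = (z, Bz / \|B\|) \in \bR^{d + n}$ is a centered Gaussian with
$\bE \zeta_l^2 \leq m_l$. Indeed, $z$ has covariance $(B^\top B)^{2q}$, and $Bz$
has covariance $(B B^\top)^{2q+1} \preceq \|B\|^2 (B B^\top)^{2q}$. Coordinates
with $m_l = 0$ vanish and are omitted below. Let $z_0$ be the projection of $z$
onto the eigenspaces of $B^\top B$ with eigenvalues less than $\|B\|^2 / 2$.
Consider the three conditions
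\begin{equation}
\label{eq:good}
\|z\|^2 \geq \frac{\Phi}{8}, \qquad
\|z_0\|^2 \leq \frac{\Phi}{16}, \qquad
\sum_l \frac{\zeta_l^4}{m_l} \leq 48 \Phi .
\end{equation}
Since $\bE \|z\|^2 = \Phi$ and $\bE \|z\|^4 \leq 3 \Phi^2$, the Paley--Zygmund
inequality shows that the first holds with probability at least
$(7/8)^2 / 3 \geq 1/4$. We have $\bE \|z_0\|^2 \leq d \, 4^{-q} \Phi \leq \Phi / 256$
and $\bE \sum_l \zeta_l^4 / m_l \leq 6 \Phi$. By Markov's inequality, the second and
third conditions fail with probability at most $1/16$ and $1/8$. Thus
\eqref{eq:good} holds with probability at least $1/16$.

\emph{Progress on the good event.} Assume \eqref{eq:good}. Then
$\|z_0\|^2 \leq \frac12 \|z\|^2$, so $\|Bz\| \geq \frac12 \|B\| \|z\|$. Let
$z' = \lambda D^{1/2} v$, so that $B z' = \lambda P^{1/2} f$. By the choice of
$\lambda$, we have $\|z'\| \leq \|z\|$ and $\|z - z'\| \leq \frac18 \|z\|$. Therefore
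\[
\|B z'\| \geq \tfrac38 \|B\| \|z\|,
\qquad \text{and} \qquad
\frac{\|f\|_P^2}{\|v\|_D^2} = \frac{\|B z'\|^2}{\|z'\|^2} \geq \frac{900}{64} > 12 .
\]
The test in line~\ref{line:test} is passed. There are two cases.

If $\mu \leq 1$, let $J$ be the set of columns with $|h_j| \geq \lambda$. For
$j \in J$ we have $|v_j| = 1$, so $D_j$ doubles. By the choice of $\lambda$,
$\|\zeta_J\| \geq \frac18 \|z\|$.

If $\mu > 1$, let $J$ be the set of rows with $|f_i| \geq \mu \sqrt{w_i}$. For
$i \in J$, $w_i$ at least doubles, so $P_i$ is at least halved. By the choice of
$\mu$, $\|(B z')_J\| \geq \|B z'\| / \sqrt2 \geq \frac14 \|B\| \|z\|$. Since
$\|B(z - z')\| \leq \frac18 \|B\| \|z\|$, we again get
$\|\zeta_J\| \geq \frac18 \|z\|$.

In both cases $\|\zeta_J\|^2 \geq \Phi / 512$, and the Cauchy--Schwarz inequality
gives
\[
\Big( \frac{\Phi}{512} \Big)^2
\leq \Big( \sum_{l \in J} m_l \Big) \Big( \sum_l \frac{\zeta_l^4}{m_l} \Big)
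\leq 48 \Phi \sum_{l \in J} m_l .
\]
By Lemma~\ref{lem:trace}, the probe multiplies $\Phi$ by at most $1 - c_0$, for a
universal constant $c_0 > 0$.

\emph{Repetition.} Call a probe successful if it starts with $\|B\| \leq 10$ or if
it multiplies $\Phi$ by at most $1 - c_0$. Given the past, each probe is successful
with probability at least $1/16$. By the Chernoff bound, at least $N / 32$ of the
$N$ probes are successful, except with probability $e^{-N/128}$. If $\|B\| > 10$ at
the end, then $\|B\| > 10$ throughout. In that case $\Phi$ starts at most at
$d \cdot 202^{2q}$ and stays above $100^{2q}$, so the number of successful probes is
at most $c_0^{-1} (\log d + 2q \log 2.02) = O(\ell)$. For $C$ large enough, this is
less than $N / 32$, and $e^{-N/128} \leq \delta / (2T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
Let $\xi \sim \cN(0, Y)$. Then
$\sqrt{a_i^\top Y a_i} = \sqrt{\pi / 2} \; \bE |(A \xi)_i|$. An absolute norm is
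monotone in the absolute values of the coordinates. By Theorem~\ref{th:aopd} and
Jensen's inequality,
\[
\|A \bar x - b\|_\star
\leq \frac{320 \ell^2}{T} \sqrt{\frac{\pi}{2}} \; \bE \|A \xi\|_\star
\leq \frac{320 \ell^2}{T} \sqrt{\frac{\pi}{2}} \; \bE \|\xi\|_\infty
\max_{x \in [-1, 1]^d} \|Ax\|_\star .
\]
Since $Y_{jj} \leq 1$, we have
$\bE \|\xi\|_\infty \leq \sqrt{2 \log(2d)} \leq \sqrt{2\ell}$. Finally,
$320 \sqrt\pi \leq 600$.
\end{proof}

\section{Proofs for Section~\ref{sec:square}}
\label{app:square}

\begin{proof}[Proof of Theorem~\ref{th:square}]
In this proof, let $q = \lceil 2 \log(2d) / \e \rceil$, and keep the notation
$\Phi(B) = \tr (B^\top B)^{2q}$. Thus $\Phi(B)^{1/(4q)}$ is the Schatten norm
$\|B\|_{4q}$. For $s = (s', s'')$ in the box $\mathcal{K} = [0, \log\rho]^{2d}$,
define
\[
B = B(s) = \diag(e^{s'}) \, A \, \diag(e^{s''}), \qquad
F(s) = \log \|B\|_{4q} + \log \|B^{-\top}\|_{4q} .
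\]
Then $\log \cond(B) \leq F(s) \leq \log \cond(B) + \e / 4$, and the minimum of
$\cond(B)$ over $\mathcal K$ is $\bar\kappa_\rho(A)$. It suffices to minimize $F$
over $\mathcal K$ within $3\e / 4$. The matrix $B^{-\top}$ has the same form as $B$,
with $A^{-\top}$ and $-s$ in place of $A$ and $s$, so the two terms of $F$ can be
treated alike.

\emph{Convexity and smoothness.} Fix a direction $\Delta$. The map
$t \mapsto B(s + t\Delta)$ is analytic in $t \in \mathbb{C}$. By unitary invariance,
its Schatten norm depends only on the real part of $t$. By Hadamard's three-lines
theorem, the logarithm of that norm is convex in real $t$. Hence $F$ is convex.

The first and second derivatives of $B(s + t\Delta)$ have Schatten norms at most
$2 \|\Delta\|_\infty \|B\|_{4q}$ and $4 \|\Delta\|_\infty^2 \|B\|_{4q}$. Since $\Phi$
is the trace of a product of $4q$ factors, H\"older's inequality gives
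$|\Phi''| \leq 4 (4q)^2 \|\Delta\|_\infty^2 \Phi$. As
$(\log \Phi)'' \leq \Phi'' / \Phi$, the second derivative of $F$ in the direction
$\Delta$ is at most $32 q \|\Delta\|_\infty^2$.

The gradient of $\log \|B\|_{4q}$ consists of the diagonals of
$(B B^\top)^{2q} / \Phi(B)$ and $(B^\top B)^{2q} / \Phi(B)$. Thus $\nabla F$ is formed
from four probability vectors, and $\|\nabla F\|_1 \leq 4$.

\emph{Minimization.} We use the Frank--Wolfe method with inexact gradients; see
\citep{Jaggi2013}. Let $\Gamma = 1 + \log\rho$, $\alpha = \e / (4\Gamma)$ and
$\gamma = \e / (64 q \Gamma^2)$. Given $\hat g$ with
$\|\hat g - \nabla F(s)\|_1 \leq \alpha$, let $v$ minimize $\hat g \cdot v$ over
$\mathcal K$, and move to $s^+ = s + \gamma (v - s)$. Let $s^*$ minimize $F$ over
$\mathcal K$. Then
\[
\nabla F(s) \cdot (v - s) \leq \nabla F(s) \cdot (s^* - s) + \alpha \Gamma
\leq F(s^*) - F(s) + \alpha\Gamma,
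\]
and so
\[
F(s^+) - F(s^*) \leq (1 - \gamma) (F(s) - F(s^*))
+ \gamma \alpha \Gamma + 16 q \gamma^2 \Gamma^2 .
\]
The last two terms sum to $\gamma \e / 2$, and the initial gap is at most $4\Gamma$.
After $\lceil \gamma^{-1} \log(16 \Gamma / \e) \rceil = \poly(\Lambda / \e)$ steps,
the gap is at most $3\e / 4$.

\emph{Gradient estimates.} It suffices to estimate each of the four unnormalized
diagonals within $\alpha \Phi / 8$ in $\ell_1$ norm, where $\Phi$ is the sum of its
entries, and then to normalize. The diagonal of $(B^\top B)^{2q}$ is the mean of the
coordinatewise square of $(B^\top B)^q \xi$, for $\xi \sim \cN(0, I)$. The other three
are obtained by replacing $B$ with $B^\top$, $B^{-1}$ and $B^{-\top}$. By the tail
bounds of the $\chi^2$ distribution, an average of
$O(\alpha^{-2} \log(2d / \delta'))$ samples has relative error at most $\alpha / 16$ in
every coordinate, with probability at least $1 - \delta'$.

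It remains to apply the inverses. Both $A$ and $A^\top$ satisfy the assumption of
Theorem~\ref{th:main}. Since $\cond(A) \leq \rho^2 \kappa$, for any vector $c$ the
number $\beta = \rho^2 \kappa \|c\| / \|A e_1\|$ satisfies
\[
\|A^{-1} c\| \leq \beta \leq \rho^4 \kappa^2 \|A^{-1} c\| ,
\]
and likewise for $A^{-\top} c$. The diagonal factors of $B$ have condition numbers at
most $\rho$. Hence we can apply $B^{-1}$ or $B^{-\top}$ with relative error $\e'$ and
failure probability $\delta'$, using
$O(\kappa \log^8(3 d \kappa \rho / (\e' \delta')))$ products.

A sample requires $2q$ successive applications. Let $\Phi = \Phi(B^{-1})$, so that
$\|B^{-1}\|^{2q} \leq \sqrt\Phi$. The exact sample has norm at most
$\sqrt\Phi \|\xi\|$. If $4 q \e' \leq 1$, the computed sample differs from it by at most
\[
\big( (1 + \e')^{2q} - 1 \big) \|B^{-1}\|^{2q} \|\xi\|
\leq 4 q \e' \sqrt\Phi \, \|\xi\| .
\]
Their coordinatewise squares then differ by at most $12 q \e' \Phi \|\xi\|^2$ in
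$\ell_1$ norm. With probability at least $1 - \delta'$ we have
$\|\xi\|^2 \leq d / \delta'$, and the choice $\e' = \alpha \delta' / (192 q d)$ makes
this difference at most $\alpha \Phi / 16$. The numbers of steps, samples and solves
are polynomial in $\Lambda / \e$ and $\log(1 / \delta')$. A union bound with
$\delta' = \delta / \poly(\Lambda / \e)$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:noise}}
\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
We make three changes to Algorithm~\ref{alg:ensemble}. First, the zero columns of $H$
are replaced by independent draws from $\cN(0, \diag(\sigma)^2)$. Second, with
$s = \sigma \sqrt{2 \log(2nKM / \delta)}$, AO-PD is run on the matrix
\[
\tilde A = [\, A \diag(r), \ \diag(s) \,] \in \bR^{n \times (d + n)} .
\]
Its output is a pair $(\bar x, \bar x')$, and $z = r \circ \bar x$ is used as before.
Third, $T = \lceil 4000 \, \kappa \ell^2 \sqrt M \rceil$, where $\ell$ is computed from
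the dimensions of $\tilde A$. The number of products keeps the same order.

Write $H = [A x^*, 0, \ldots, 0] + \Omega_k$ at the start of round $k$, and let
$\Omega_k' = \Omega_{k+1}$ consist of the first $M_{k+1}$ columns of $\Omega_k$. The
right-hand sides given to AO-PD are the columns of $A E_k' U - \Omega_k' U$, and
\[
E_{k+1} = (E_k' U - Z) U^\top, \qquad \Omega_{k+1} = (\Omega_k' U) U^\top .
\]
As in the proof of Theorem~\ref{th:main}, we may center $E_0$ at a cost of $\delta / 4$
in probability. The invariance argument of that proof applies to the matrix obtained by
stacking $E_k$ on $\Omega_k$. Hence \eqref{eq:box} and \eqref{eq:final} hold with the
same probabilities as before. Each entry in row $i$ of $\Omega_k' U$ has law
$\cN(0, \sigma_i^2)$. With probability at least $1 - \delta$, all these entries, for all
$i$ and $k$, are at most $s_i$ in absolute value.

On these events, each right-hand side has the form $Ae - \nu' = \tilde A u$, with $u$ in
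the cube and $|\nu'| \leq s$. The calls to AO-PD on such inputs all succeed, except with
probability $\delta / 4$. The total failure probability is at most $2\delta$, and none of
the events depends on $(L, S)$.

Let $(L, S)$ satisfy \eqref{eq:promise}. Then $\|L \tilde A x\| \leq \|\tilde S x\|$ for
all $x$, where $\tilde S = \sqrt2 \diag(Sr, Ls)$. We apply Corollary~\ref{cor:box} to
$\tilde A$ and the unit cube. Since $320 \sqrt2 \, \ell^2 / T \leq 1 / (8 \kappa \sqrt M)$,
\[
\|L(Az + s \circ \bar x' - Ae + \nu')\| \leq \frac{\|Sr\| + \|Ls\|}{8 \kappa \sqrt M} .
\]
Using $|\bar x'| \leq 1$, $|\nu'| \leq s$ and \eqref{eq:box}, we obtain
\begin{equation}
\label{eq:noisy}
\|LA(e - z)\| \leq \frac{\|S E_k\|_F}{2 \kappa \sqrt M} + 3 \|Ls\| .
\end{equation}
By \eqref{eq:promise}, it follows that
$\|S E_{k+1}\|_F \leq \frac12 \|S E_k\|_F + 3 \kappa \sqrt M \|Ls\|$, and therefore
\[
\|S E_{K-1}\|_F \leq 2^{1-K} \|S E_0\|_F + 6 \kappa \sqrt M \|Ls\| .
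\]
The last round has a single column, so $E_K = \pm (e - z)$. Applying \eqref{eq:noisy} to
that round, and then \eqref{eq:final},
\[
\|L A E_K\| \leq 2^{-K} \|S E_0\|_F + 6 \|Ls\|
\leq \e \beta \min_j S_{jj} + O\big(\sqrt\Lambda\big) \, \|L\sigma\| . \qedhere
\]
\end{proof}

\end{document}
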